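# The price of finite look-ahead in time-optimal CNC velocity planning: a tight 1/H law under confined jerk

Claude

*Autonomous unpublished manuscript*

**Abstract** A CNC controller must fix the feedrate while it sees only a length $H$ of the tool path ahead. This paper studies the resulting worst-case loss of machining time, for exact path following under bounds on feedrate, chord error, and axis velocity, acceleration, and jerk. Without jerk bounds, optimal replanning on overlapping windows exceeds the global minimum time by a fraction that is exponentially small in $H$. With jerk bounds, the same scheme loses a fraction $O(1/H)$ on every piecewise smooth tool path. The main result is that this order cannot be improved. On every machine with at least two translational axes, every planner loses a fraction $\Omega(1/H)$ on some planar $C^2$ cubic spline, even with randomization and unlimited computing power. The constants depend on the machine, and the one in the lower bound is small and is not estimated. The proof also shows that the time-optimal feedrate under confined jerk need not be pointwise maximal.

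**Keywords** Time-optimal interpolation · Velocity planning · Look-ahead · Jerk constraint · Competitive ratio

## 1 Introduction

Velocity planning determines how fast a machine tool can follow a given path within the limits of its drives. Part programs are long, so controllers read and plan them through a look-ahead window. A basic design question is how long this window must be if the machining time is to be nearly minimal.

The related work falls into three groups: planning under confined acceleration, off-line planning under confined jerk, and look-ahead methods.

Under confined acceleration, the optimal feedrate dominates every feasible feedrate at every point. It can be found by phase space analysis [2], linear programming [1], or reachability analysis [3].

Under confined jerk, the constraints are not convex in the squared feedrate. Fan, Gao, Lee, Zhang, and Zhang [1] replaced them with stronger linear constraints, and left open whether the true optimum is still pointwise maximal. Pham and Pham [4] studied the structure of optimal profiles, and Consolini and Locatelli [5] proposed a convex relaxation. Recently, Chen and Ding [6] gave a fast solver and a posteriori optimality certificates for the discretized problem. They also observed that its feasible set is not closed under componentwise maximum. These works treat the whole path as known.

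Look-ahead interpolators were developed in [7–9] and many other papers. Erkorkmaz et al. [10] combined linear programming with windowing for long splines. To our knowledge, neither a path-independent guarantee nor a lower bound on the required window was known for the exact jerk constraints. For other online problems, Lin et al. [11] obtained a loss inversely proportional to the window, and Li, Qu, and Li [12] obtained exponential decay for smooth strongly convex costs. These results do not decide which rate holds for a machine tool.

In this paper, this rate is determined under confined jerk. Let $R_A(H)$ and $R_J(H)$ be the best worst-case ratios of machining time to the global optimum that are achievable with look-ahead $H$, without and with jerk bounds. For a fixed machine with bounded axis velocities and at least two translational axes, we prove that as $H\to\infty$,

$$R_A(H)\le 1+e^{-\Omega(H)},\qquad R_J(H)=1+\Theta(1/H).$$

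Thus a relative loss $\nu$ can be guaranteed with look-ahead $O(\log(1/\nu))$ under confined acceleration, while look-ahead of order $1/\nu$ is necessary and sufficient under confined jerk.

The lower bound is the main contribution. It rests on a periodic tool path with two competing feedrates, each a shifted copy of the other. Changing between them costs a fixed amount of time, and the correct choice depends on geometry arbitrarily far ahead. The obstacle is missing information, so a better optimizer cannot remove it. The upper bounds also concern information: they assume that each window is solved optimally.

The paper is arranged as follows. Section 2 gives the model. Sections 3 and 4 prove the upper bounds under confined acceleration and confined jerk. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Kinematic constraints and look-ahead

In this section, we define feasible motions and planners, and recall how a motion is slowed down.

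### 2.1 The constraints

A *tool path* $\eta(s)$, $s\in[0,S]$, is a continuous curve in machine coordinates, parametrized by arc length. It consists of finitely many regular $C^3$ pieces, and corners are allowed.

A *motion* is $z(t)=\eta(s(t))$ with $s(t)$ nondecreasing. For each axis $\tau$ it must satisfy, almost everywhere,

$$|\dot z_\tau|\le V_\tau,\qquad |\ddot z_\tau|\le A_\tau,\qquad |\dddot z_\tau|\le J_\tau . \tag{1}$$

Here $\dot z$ and $\ddot z$ are Lipschitz, and "at rest" means $\dot z=\ddot z=0$. Under confined acceleration only, the last bound is dropped, only $\dot z$ must be Lipschitz, and "at rest" means $\dot z=0$. A motion along the whole path starts and ends at rest.

As in [1], the feedrate and chord error constraints are

$$v_w\le V_m,\qquad k_wv_w^2\le 8\delta_m/T_s^2 . \tag{2}$$

Here $v_w$ and $k_w$ are the speed and curvature in workpiece coordinates, $\delta_m$ is the chord error bound, and $T_s$ is the sampling period. Both constraints are upper limits on $\dot s$ that depend only on the local geometry.

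The axis velocity bounds are the only constraints added to those of [1]. Let $V$ be a bound on $\dot s$ implied by the constraints, such as $(\sum V_\tau^2)^{1/2}$. For a three-axis machine with only a feedrate bound, one can take $V=V_\tau=V_m$.

Each smooth piece can be traversed slowly from rest to rest. By the Arzelà–Ascoli theorem, the minimum time $T^*(\eta)$ is attained. The same holds for any feasible problem with a prescribed initial state.

### 2.2 Planners with finite look-ahead

A *planner with look-ahead $H$* assigns a feasible motion to each tool path, subject to one rule: if two paths coincide on $[0,s+H]$, then their motions coincide until they first reach $s$. Memory and computation are unrestricted. A randomized planner is a random choice among such planners.

The *competitive ratio* of a planner is the supremum over all paths of its expected machining time divided by $T^*(\eta)$. The infimum over all planners is $R_J(H)$ with jerk bounds and $R_A(H)$ without them.

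### 2.3 Slowing down a motion

We use the classical device of time scaling [13]. Given a motion and a factor $0<\rho(t)\le1$, run the motion on the new clock $\int dt/\rho$. Its velocity, acceleration, and jerk become

$$\rho\dot z,\qquad \rho^2\ddot z+\rho\dot\rho\,\dot z,\qquad \rho^3\dddot z+3\rho^2\dot\rho\,\ddot z+(\rho^2\ddot\rho+\rho\dot\rho^2)\dot z , \tag{3}$$

where the dots refer to the old clock. The velocity bounds and the constraints (2) remain valid.

## 3 Look-ahead planning under acceleration constraint

In this section, we state the usual overlapping window scheme and show that its loss is exponentially small when jerk is not confined.

**Algorithm 3.1 VP_WIN**

**Input:** The tool path, the machine bounds, and the look-ahead $H$.

**Output:** A feasible motion along the path.

Let $s_i=\min\{iH/2,S\}$. For $i=0,1,\dots$, until the end is reached:

1. Compute a minimum-time motion from the current state at $s_i$ to rest at $s_{i+2}$. Break ties by a fixed rule depending only on this state and this part of the path.
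2. Execute this plan as far as $s_{i+1}$.

Step 1 is always feasible, since one can finish the preceding plan and then move from rest at $s_{i+1}$ to rest at $s_{i+2}$. The algorithm has look-ahead $H$, with or without jerk bounds.

**Theorem 3.2** *Let $t_a=\max_\tau V_\tau/A_\tau$. Without jerk bounds, the competitive ratio of Algorithm 3.1 is at most $\big(1-e^{-H/(Vt_a)}\big)^{-1/2}$.*

*Proof* In terms of the Lipschitz function $q(s)=\dot s^2$, the constraints are upper bounds on $q$, the condition $q=0$ at corners, and $|\eta_\tau''q+\eta_\tau'q'/2|\le A_\tau$ almost everywhere. Hence the maximum of two feasible profiles is feasible.

Let $q^*$ be globally optimal, let $t(s)$ be its arrival time at $s$, and put $\beta=1-e^{-H/(Vt_a)}$. If $s_{i+2}=S$, set $w_i=\beta$. Otherwise, set

$$w_i(s)=\min\big\{\beta,\ 1-e^{-2(t(s_{i+2})-t(s))/t_a}\big\},\qquad s\le s_{i+2}.$$

Apply (3) with $\rho^2=w_i$. The new acceleration satisfies

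$$|w_i\ddot z_\tau+\dot w_i\dot z_\tau/2|\le w_iA_\tau+(1-w_i)V_\tau/t_a\le A_\tau .$$

So $w_iq^*$ is feasible and reaches rest at $s_{i+2}$ in finite time. Moreover, $w_i=\beta$ for $s\le s_{i+1}$, because a length $H/2$ takes time at least $H/(2V)$.

Suppose that the $i$th plan $q_i$ starts with $q_i(s_i)\ge\beta q^*(s_i)$, as is true for $i=0$. Then $\max\{q_i,w_iq^*\}$ is admissible in Step 1, and optimality forces $q_i\ge w_iq^*$. By induction, the executed profile is at least $\beta q^*$ everywhere. □

## 4 Look-ahead planning under jerk constraint

With jerk bounds, the maximum of two profiles may have a discontinuous acceleration, so the preceding proof fails. In this section, we bound the loss by the cost of inserting stops.

### 4.1 The cost of a stop

Extend a rest-to-rest motion by constants to all times. The Landau–Hadamard inequality $\|\dot f\|_\infty^2\le2\|f\|_\infty\|\ddot f\|_\infty$ on $\mathbb R$ shows that

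$$|\ddot z_\tau|\le\bar A_\tau:=\min\{A_\tau,\sqrt{2V_\tau J_\tau}\}.$$

Define the time constant of the machine as

$$t_*=\max_\tau\max\big\{V_\tau/A_\tau,\ \sqrt{V_\tau/J_\tau}\big\}.$$

**Lemma 4.1** *Let a motion along a piece of a path satisfy (1), (2), and $|\ddot z_\tau|\le\bar A_\tau$. It can be slowed down so that it starts at rest, satisfies the same bounds, and takes at most $6t_*$ longer. The same holds for ending at rest, and both can be achieved at a cost of at most $12t_*$.*

*Proof* Let the motion start at $t=0$. Put $g=e^{-t/(2t_*)}$, $f=1-g$, and $\rho=f^{2/3}$. By (3), the new acceleration and jerk are

$$f^{4/3}\ddot z+\tfrac23f^{1/3}\dot f\dot z,\qquad f^2\dddot z+2f\dot f\ddot z+\big(\tfrac23f\ddot f+\tfrac29\dot f^2\big)\dot z .$$

Since $V_\tau/t_*\le\bar A_\tau$, the first is bounded on axis $\tau$ by $(f+g/3)\bar A_\tau\le\bar A_\tau$. The second is bounded by

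$$J_\tau\big(f^2+\sqrt2fg+fg/6+g^2/18\big)\le J_\tau(f+g)^2=J_\tau .$$

The new velocity and acceleration vanish at the start. The added time is at most

$$2t_*\int_0^1\frac{f^{-2/3}-1}{1-f}\,df\le2t_*\int_0^1f^{-2/3}df=6t_* .$$

The other end is treated by reversing time. This preserves rest at the first end. □

### 4.2 The upper bound

**Theorem 4.2** *With jerk bounds, the competitive ratio of Algorithm 3.1 is at most $1+24Vt_*/H$.*

*Proof* Write $T^*[s,s']$ for the minimum rest-to-rest time on $[s,s']$. Let $P_i$ be the time taken to reach $s_i$ plus the duration of the $i$th plan. Then $P_0=T^*[0,s_2]$. The feasible choice described after Algorithm 3.1 gives

$$P_i\le P_{i-1}+T^*[s_{i+1},s_{i+2}].$$

So the machining time is at most the sum of the rest-to-rest times of the blocks cut out by $s_2,s_3,\dots$. There are fewer than $2S/H$ interior cuts. Apply Lemma 4.1 to a globally optimal motion on both sides of each cut. This bounds the sum by $T^*+24t_*S/H$. Finally, $S\le VT^*$. □

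The same proof gives the ratio $1+12Vt_*/H$ for the crude planner that moves optimally from rest to rest on consecutive blocks of length $H$. The next section shows that no planner improves on its order of loss.

## 5 A lower bound under jerk constraint

In this section, we construct tool paths on which every planner with finite look-ahead loses a fixed amount of time.

### 5.1 Formulation of the result

**Theorem 5.1** *For every machine with jerk bounds and at least two translational axes, there are positive constants $L,t_0,C$ with the following property. For every $H>0$, there are two regular planar $C^2$ cubic spline paths such that:*

1. *they coincide on the first $L+H$ of their arc length;*
2. *their minimum times are at most $C(L+H)$;*
3. *if feasible motions along the two paths coincide until they reach arc length $L$, then at least one exceeds its minimum time by more than $t_0$.*

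*Consequently, $R_J(H)\ge1+t_0/(2C(L+H))$.*

Until Section 5.6, we consider a planar path $(x(u),y(u))$ with $x',y'\ge1$, where primes denote $d/du$. Write $X(t)=x(u(t))$ and $Y(t)=y(u(t))$. The only constraints are $|\dddot X|,|\dddot Y|\le1$.

With $v=\dot u$, $a=\ddot u$, $j=\dddot u$, and $q=v^2$, we have

$$\dddot X=x'''v^3+3x''va+x'j=\sqrt q\,\big(x'''q+\tfrac32x''q'+\tfrac12x'q''\big), \tag{4}$$

and likewise for $Y$. The last form is used only where $v>0$. Put $\omega=y'x''-x'y''$ and $\vartheta=\omega/(x'+y')$. Eliminating $j$ gives

$$\omega'v^3+3\omega va=y'\dddot X-x'\dddot Y . \tag{5}$$

### 5.2 Construction of the tool paths

We use four absolute numbers, chosen in this order: $K\ge140$ large, $\Lambda\ge22K$ large, $\varepsilon>0$ small, and $0<\sigma\le\varepsilon$ small. Put

$$\kappa=K\varepsilon,\qquad\lambda=\Lambda\varepsilon,\qquad\mu=\Lambda\sqrt\varepsilon,\qquad\ell=11+2\lambda .$$

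Constants in $O(\cdot)$ never depend on $\varepsilon$, $\sigma$, or the length of the path. They are also independent of $K$ and $\Lambda$ until these are fixed in Lemma 5.4.

**Cells.** A *cell* has local parameter $u\in[-\ell,\ell]$. Its three *bars* are $[-1,1]$ and $\pm[1+\lambda,11+\lambda]$. The remaining four intervals, each of length $\lambda$, are its *hinges*. Set

$$(x''',y''')=\begin{cases}(1,\,-1+\kappa)&\text{on bars},\\ (0,\,-11\kappa/(2\lambda))&\text{on hinges},\end{cases}$$

with $x''(0)=y''(0)=0$, $x'(0)=2$, and $y'(\ell)=x'(\ell)$. Then $x'$ and $y'$ are even, and

$$x'(\pm\ell)=y'(\pm\ell)=62.5+12\lambda,\qquad x''(\pm\ell)=-y''(\pm\ell)=\pm11 . \tag{6}$$

Throughout the cell,

$$x'=2+u^2/2+O(\lambda),\qquad x'+y'=125+O(\lambda),\qquad\vartheta=u+O(\lambda).$$

**Notches.** A *notch of clearance $c$* at a point $u_0$ of a bar is the following modification. Let $\zeta=c\,(x'+y')/x'$, evaluated at $u_0$. Take four consecutive intervals of length $\sigma$, starting at $u_0$ and leading away from the center (to the right if $u_0=0$). On them, add $(\kappa-\zeta)(-1,1,1,-1)$ to $y'''$.

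The added function has zero integral and zero first moment. So $y'$ and $y''$ change by $O(\sigma)$ inside the notch and not at all outside it. Next to $u_0$ we have $y'''=-1+\zeta$.

Let $\gamma=11520/4913$. A *standard cell* has notches of clearance $0$ at $0$ and $\pm(1+\lambda)$, and notches of clearance $\gamma\varepsilon$ at $\pm\frac12$. In a *one-sided cell*, one of the last two clearances is replaced by $0$. In all cases $0\le\zeta\le\kappa$.

**Gates.** A *gate* has parameter $u\in[-11-\mu,11+\mu]$. On its *core* $[-11,11]$, set $(x''',y''')=(1,-1)$. On its two end intervals, set $x'''=y'''=0$. Give it the end values in (6). It has no notches.

**Chains.** A *chain* is a succession of cells, possibly with one gate between two of them, in which the roles of $x$ and $y$ are exchanged from each piece to the next. By (6), a chain is a $C^2$ cubic spline. It satisfies $1\le x',y'\le130$ and $|x'''|,|y'''|\le1$. In particular, the constant speed $v=1$ obeys the jerk bounds. When discussing one piece, we name its axes as above.

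The idea of the construction is as follows. On a bar, both axes are close to their jerk limits, and a nearly optimal speed profile can only tilt like a seesaw. The hinges tie the ends of neighboring bars together. Tilting is free to first order and saves time to second order, so the profile tilts as far as the notches allow. Since a cell has three bars, consecutive cells tilt in opposite directions.

**Lemma 5.2** *Every rest-to-rest motion along a chain has the following properties.*

*(a) In cells $v\le1+O(\lambda)$. Everywhere $v\le2$, $|\dot X|,|\dot Y|\le300$, $|\ddot X|,|\ddot Y|\le\sqrt{600}$, and $a,j=O(1)$.*

*(b) At the point $u_0$ of a notch of clearance $c$,*

$$(1-c)v^3+3\vartheta va\le1 . \tag{7}$$

*(c) The gate takes time at least $22+2\mu-O(\mu\lambda+\mu^3)$.*

*Proof* By (5), $|\frac d{dt}(\omega v^3)|\le(x'+y')v$. Since $\omega(0)=0$ in each piece,

$$|\omega(u)|\,v^3\le\Big|\int_0^u(x'+y')\,du\Big| .$$

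Now $\omega'=y'x'''-x'y'''$ is at least $(1-2\kappa)(x'+y')$ on bars. It is nonnegative on hinges, which occur only for $|u|\ge1$. This gives $v\le1+O(\lambda)$ in cells. In the same way, $v\le1$ on the core of the gate and $v^3\le1+\mu/11$ on its end intervals. The other bounds in (a) follow from the Landau–Hadamard inequality and the chain rule.

For (b), use (5) with $x'''=1$ and $y'''=-1+\zeta$. Bound the right side by $x'+y'$ and let $u\to u_0$.

For (c), note that $v\le1+O(\lambda)$ at both ends of an end interval. If this interval is crossed in time less than $\mu$, then $j=O(1)$ gives $v\le1+O(\lambda+\mu^2)$ throughout it. □

By (a), Lemma 4.1 applies to these motions with $t_*=\sqrt{300}$.

### 5.3 Motion along the bars

We treat the right half of a cell. Let $\alpha$ be the value of $a$ at $u=0$, and let $r$ be the value of $v-1$ at $u=1+\lambda$. Reversing time gives the same formulas for the left half, with $-\alpha$ in place of $\alpha$ and with $r$ taken at $-1-\lambda$.

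**Lemma 5.3** *Suppose that $|v-1|,|a|\le B\varepsilon$ and $0\le1-\dddot X\le B\varepsilon$ on the bars, and that (7) holds at $0$ and $1+\lambda$. Let $t_1,t_2$ be the times spent on $[0,1]$ and on the outer bar. There are numbers $0\le e_1,e_2\le O(\varepsilon)$ such that*

$$\begin{aligned}t_1&=1-0.4\alpha+0.288\alpha^2+(0.4+O(\lambda))e_1+O(\lambda^2\varepsilon),\\ t_2&=10-br-0.8r^2+(0.016+O(\lambda))e_2+O(\lambda^2\varepsilon),\end{aligned} \tag{8}$$

*where $b=O(\lambda)$ is the same for all half cells and all motions. With $g(e)=\lambda\varepsilon+\varepsilon^{1/3}e^{2/3}$,*

$$\begin{aligned}v|_0&=1+O(e_1),\\ v|_1&=1+0.64\alpha+O(g(e_1)),\\ v|_{11+\lambda}&=1-0.04r+O(g(e_2)),\end{aligned} \tag{9}$$

$$(v^3+3\vartheta va)|_{1/2}=1+\gamma\alpha+O(\lambda\varepsilon+e_1). \tag{10}$$

*The implied constants depend only on $B$. If $\dddot X=1$ and the two assumed inequalities (7) have slack $O(\varepsilon^3)$, then $e_1,e_2=O(\varepsilon^3)$.*

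*Proof**A common formula.* Start the clock at $u_0=0$ or $u_0=1+\lambda$, where the state is $(v_0,a_0)$. Put $p=x'(u_0)$, $m=x''(u_0)$, and $D=1-\dddot X$. Extending the cubic $x$ beyond the bar, we have $X(t)=x(u_0+t)+\xi(t)$, where

$$\xi(t)=p(v_0-1)t+\big(m(v_0^2-1)+pa_0\big)\frac{t^2}2-\int_0^t\frac{(t-t')^2}2D(t')\,dt' .$$

For the crossing time $t_i$, put

$$E=\frac12\int_0^{t_i}(t_i-t)^2D\,dt,\qquad G=\int_0^{t_i}(t_i-t)D\,dt .$$

For every $h>0$, splitting at $t_i-h$ gives $G\le B\varepsilon h^2+2E/h$. Hence $G=O(\varepsilon^{1/3}E^{2/3})$.

*The central bar.* Here $p=2$, $m=0$, and (7) says $v_0\le1$. Put $e_1=E+2(1-v_0)t_1$ and $t_1=1+\Delta$. Both $e_1$ and $\Delta$ are $O(\varepsilon)$. The equation $X(t_1)=x(1)$ reads

$$2.5\Delta+\Delta^2/2+\Delta^3/6+\alpha(1+\Delta)^2=e_1 .$$

Thus $\Delta=0.4(e_1-\alpha)+O(\varepsilon^2)$. Substituting this into the quadratic terms gives the first line of (8). Also,

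$$2.5\,v|_1=\dot X(t_1)=2.5+\Delta+2\alpha+O(\varepsilon^2+e_1+G).$$

This and the definition of $e_1$ give the first two formulas of (9).

For $t\le0.6$, the function $\xi-\alpha t^2$ and its first two derivatives are $O(e_1)$. Since $x'(t)=2+t^2/2$, it follows that

$$u(t)-t=\alpha\psi(t)+O(\varepsilon^2+e_1),\qquad\psi(t)=\frac{2t^2}{4+t^2},$$

and this estimate also holds for the first two derivatives. Now (10) follows from $3\psi'(\frac12)+\frac32\psi''(\frac12)=\gamma$.

*The outer bar.* Here $p=2.5+\lambda$, $m=1$, $v_0=1+r$, and $\vartheta=\vartheta(u_0)=1+O(\lambda)$. By (7), there is $d\ge0$ with

$$a_0=\frac{1-v_0^3}{3\vartheta v_0}-d=-\frac r\vartheta-d+O(\varepsilon^3). \tag{11}$$

Put $e_2=E+50pd$ and $t_2=10+\Delta$. Then

$$\xi(t_2)=b_0r+50r^2-e_2+O(\varepsilon|\Delta|+\varepsilon^3),\qquad b_0=10p+100-50p/\vartheta .$$

The leading terms of $b_0$ cancel, so $b_0=O(\lambda)$. Since $x'(11+\lambda)=62.5+\lambda$, the arrival equation is

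$$(62.5+O(\lambda))\Delta=-b_0r-50r^2+e_2+O(\varepsilon^3).$$

This is the second line of (8), with $b=0.016b_0$. Finally,

$$\dot X(t_2)=62.5+\lambda+(2.5+20-25)r+O(\lambda\varepsilon+e_2+G),$$

which completes (9). The last assertion follows from the definitions of $e_1$ and $e_2$. □

The speed is nearly constant across a hinge, so we will have $r\approx0.64\alpha$. The quadratic terms in (8), summed over both halves, then give $-Q\alpha^2$, where

$$Q=2\,(0.8\cdot0.64^2-0.288)=0.07936>0 . \tag{12}$$

The positivity of $Q$ is the source of the lower bound.

### 5.4 Two competing feedrates

We first exhibit two fast motions through a cell, and then show that every fast motion is close to one of them.

**Lemma 5.4** *The parameters can be chosen so that, for some $\alpha_*=\varepsilon+O(\varepsilon^2)$, a standard cell has two feasible* model motions*, with $\alpha=\alpha_*$ and $\alpha=-\alpha_*$. They have the following properties.*

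*(a) $v|_0=1-\varepsilon^3$, $v|_{\pm\ell}=1\mp0.0256\alpha$, and $a|_{\pm\ell}=0$.*

*(b) The cell takes time $2\ell-Q\varepsilon^2+O(\varepsilon^3)$. Its right and left halves take times $\ell\mp0.4\alpha+O(\varepsilon^2)$.*

*(c) If the clearance at $\pm\frac12$ is set to zero, the model motion with $\pm\alpha<0$ remains feasible.*

*(d) Any two end states in (a) can be joined across a gate in time $22+2\mu+O(\varepsilon^{3/2})$.*

*The constants in this statement may depend on $K$ and $\Lambda$.*

*Proof* Let $\alpha_*=\varepsilon(1-C_1\lambda)$, with $C_1$ a large absolute constant. Use $\dddot X=1$ on all bars. On the central bar, take $(v,a)|_0=(1-\varepsilon^3,\alpha)$. On the right outer bar, take $r=0.64\alpha$ and $d=\varepsilon^3$ in (11). Define the left outer bar by symmetry.

On the bars, $v-1$, $a$, and $j$ are $O(\varepsilon)$ with absolute constants. Hence $\dddot Y=y'''+O(\varepsilon)$. Fix $K$ so large that $|\dddot Y|<1$ outside the notches.

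At each notch, (7) is strict. At $0$ and $\pm(1+\lambda)$ this holds by construction. At $\pm\frac12$ it follows from (10) and the choice of $C_1$, and it also holds in the situation of (c). Since $\dddot X=1$, identity (5) gives $\dddot Y>-1$ at the start of the notch.

The motion $u(t)$ does not depend on $\sigma$, and $y'''\ge-1+\zeta$ on the notch. By continuity, $\dddot Y>-1$ on the whole notch when $\sigma$ is small. The bound $\dddot Y<1$ is clear.

On each hinge, let $q(u)$ be the cubic matching the values and slopes prescribed by the bars and by (a). By (9), the two values differ by $O(\lambda\varepsilon)$, and the slopes are $O(\varepsilon)$. So $q'=O(\varepsilon)$ and $q''=O(1/\Lambda)$. By (4), both jerks are at most $\frac14+O(1/\Lambda+\varepsilon)$ in absolute value.

On the core of the gate, use $v=1$. On its end intervals, use cubic interpolation of $q$ again. There $q'=O(\varepsilon/\mu)$ and $q''=O(1/\Lambda^2)$. Fix $\Lambda$ so large that all these interpolations are feasible. Property (d) follows.

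From now on, $\lambda=O(\varepsilon)$. A hinge with speed $1+r'+O(\varepsilon^2)$, where $r'=O(\varepsilon)$, takes time

$$\lambda(1-r')+O(\varepsilon^3). \tag{13}$$

Adding (8) and (13) gives the times of the halves. In their sum the terms linear in $\alpha$ cancel, and (12) gives (b). □

By (a), model motions with alternating signs of $\alpha$ join into a feasible motion along consecutive cells.

For an arbitrary motion, let $T_c$ be the time between its first arrivals at the two ends of a cell. Define the *excess* of the cell as

$$W=T_c-(2\ell-Q\varepsilon^2-C_0\varepsilon^3).$$

**Lemma 5.5** *The constant $C_0$ can be chosen so that $W\ge\varepsilon^3$ for every cell and every rest-to-rest motion along a chain. If $W\le\varepsilon$, then:*

*(a) $|\alpha^2-\varepsilon^2|=O(W)$ and $v|_0=1+O(W)$;*

*(b) $v|_{\pm\ell}=1\mp0.0256\alpha+O(\varepsilon^2+\varepsilon^{1/3}W^{2/3})$;*

*(c) the right and left halves take times $\ell\mp0.4\alpha+O(\varepsilon^2+W)$;*

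*(d) if the clearance at $\pm\frac12$ is zero, then $\pm\alpha\le O(\varepsilon^2+W)$.*

*Proof* We may assume $T_c\le2\ell+\varepsilon$, since otherwise $W>\varepsilon$. Over the cell,

$$\int(v-1)\,dt=2\ell-T_c\ge-\varepsilon,$$

while $v-1\le O(\varepsilon)$ by Lemma 5.2. Hence $\int|v-1|\,dt=O(\varepsilon)$.

On a bar, the inequalities $\dddot X\le1$ and $\dddot Y\ge-1$ in (4) bound $j$ from both sides:

$$|j|=O(|v-1|+|a|+\varepsilon).$$

Each bar lasts at least one unit of time. On such an interval, for every $h>0$, the standard interpolation inequality gives

$$\sup|v-1|+\sup|a|\le h\sup|j|+C_h\int|v-1|\,dt .$$

Taking $h$ small and fixed, we obtain $v-1,a,j=O(\varepsilon)$ on the bars. Thus Lemma 5.3 applies. Since $j=O(1)$ on the hinges, the speed varies by only $O(\varepsilon^2)$ on each of them.

Let $e$ be the sum of the numbers $e_1,e_2$ for both halves, and let $g=g(e)$. By (9), $v-1$ equals $\pm0.64\alpha+O(g)$ on the inner hinges and $\mp0.0256\alpha+O(g)$ on the outer hinges. Adding (8) and (13) gives

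$$T_c\ge2\ell-Q\alpha^2+e/100-O(\varepsilon g)\ge2\ell-Q\alpha^2+e/200-O(\varepsilon^3).$$

The last step applies Young's inequality to the term $\varepsilon^{4/3}e^{2/3}$.

By (7) and (10) at $\pm\frac12$, we have $|\alpha|\le\varepsilon+O(\varepsilon^2+e)$. So $\alpha^2-\varepsilon^2\le O(\varepsilon^3+\varepsilon e)$. For $C_0$ large, it follows that

$$W\ge Q|\alpha^2-\varepsilon^2|+e/400+\varepsilon^3 .$$

In particular, $e=O(W)$. Statements (a)–(d) now follow from this inequality, (7)–(10), and (13). □

Model motions have excess at most $C_2\varepsilon^3$ for a constant $C_2\ge1$. Call a cell *fast*, for a given motion, if $W\le2C_2\varepsilon^3$. We will use two consequences.

- A fast cell has $\alpha=\pm\varepsilon+O(\varepsilon^2)$. Its central state and its two half-times are within $O(\varepsilon^2)$ of those of the model motion with the same sign.
- A cell that is not fast takes at least $W/2$ longer than either model motion.

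### 5.5 The cost of changing between the two feedrates

Number the pieces of a chain consecutively. The *phase* of a fast cell $i$ is the sign of $(-1)^i\alpha_i$. The next estimate is a discrete form of the transition-layer argument of Modica and Mortola; see [14].

**Lemma 5.6** *Let $k<k'$ be fast cells of different phases, with no gate between them. Then $\sum_{k<i<k'}W_i\ge c_1\varepsilon^{4/3}$, for a constant $c_1>0$ independent of $\varepsilon$.*

*Proof* We may assume that $W_i\le\varepsilon^{4/3}$ for $k\le i\le k'$. Put $\beta_i=(-1)^i\alpha_i/\varepsilon$. Applying Lemma 5.5(b) at the common end of two cells gives

$$|\beta_{i+1}-\beta_i|=O\big(\varepsilon+\varepsilon^{-2/3}(W_i+W_{i+1})^{2/3}\big). \tag{14}$$

In particular, each step is $O(\varepsilon^{2/9})$. The sequence passes between values near $1$ and $-1$. So there is a run of consecutive indices with $|\beta_i|\le\frac12$ over which it changes by at least $\frac12$.

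On this run, $\varepsilon^2=O(W_i)$ by Lemma 5.5(a). Therefore (14) becomes

$$|\beta_{i+1}-\beta_i|=O\big(\varepsilon^{-4/3}(W_i+W_{i+1})\big).$$

Summing over the run proves the lemma. □

We also need to join motions whose states almost agree.

**Lemma 5.7** *Let a chain be traversed from rest to rest by at most five consecutive motions. Suppose that each lasts at least one unit of time and obeys the jerk bounds and the bounds of Lemma 5.2(a). Suppose also that at each junction $v\ge\frac12$ on both sides, and $v$ and $a$ jump by at most $\delta$. If $\delta$ is small enough, there is a feasible motion taking at most $O(\delta)$ longer.*

*Proof* Use (3) with $\rho=e^{-\phi}$. The new jerk of $X$ is

$$e^{-3\phi}\big(\dddot X-3\dot\phi\ddot X+(2\dot\phi^2-\ddot\phi)\dot X\big),$$

and likewise for $Y$. If $0\le\phi\le1$ and $|\dot\phi|,|\ddot\phi|\le\phi/1000$, its absolute value is at most $e^{-3\phi}(1+3\phi)\le1$.

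Let $t_i$ be the junction times. Take

$$\phi=\Phi+\sum_i\chi_i,\qquad\Phi(t)=B\delta\sum_i\operatorname{sech}\frac{t-t_i}{4000}.$$

Here $\chi_i$ is a cubic on $(t_i,t_i+1]$ with zero value and slope at the right end, and it vanishes elsewhere.

Choose its initial value and slope to make $\rho v$ and $\rho^2(a-\dot\phi v)$ continuous. Explicitly, its initial value is $\log(v_+/v_-)$, and its initial slope makes $a/v^2-\dot\phi/v$ continuous. Both are $O(\delta)$, uniformly in $B$ when $B\delta\le\frac18$.

Fix $B$ so large that $\chi_i$ and its first two derivatives are bounded in absolute value by $\Phi/4000$. The required inequalities for $\phi$ then hold. Rest at both ends is preserved, and the added time is $\int(e^\phi-1)\,dt=O(\delta)$. □

Let $M=\lceil\varepsilon^{-4}\rceil$. For $n\ge M$, define the chain $\Gamma_n$ by the following table.

| Numbers | Pieces |
|---|---|
| $-M,\dots,-1$ | standard cells |
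| $0$ | a gate |
| $1,\dots,n$ | standard cells |
| $n+1,\dots,n+M$ | one-sided cells, with zero clearance at $+\frac12,-\frac12,+\frac12,\dots$ in turn |

By Lemma 5.5(d), a fast cell in the last group has phase $(-1)^n$. By Lemma 5.4(c), the model motions of this phase are feasible there.

**Proposition 5.8** *For small enough $\varepsilon$, let a motion along $\Gamma_n$ take at most $c_1\varepsilon^{4/3}/4$ more than the minimum time. Then one of the cells $1,\dots,M$ is fast, and the first such cell has phase $(-1)^n$.*

*Proof* Suppose that $M$ consecutive cells are not fast. Replacing the motion on them by model motions saves at least $MC_2\varepsilon^3\ge1/\varepsilon$. Inserting stops at both ends, by Lemma 4.1, costs only $O(1)$. This contradicts near-optimality.

Hence there are fast cells before the gate, among $1,\dots,M$, and in the last group. Let $h$ be the last fast cell before the gate, and let $i$ be the first after it.

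Suppose that $i$ has the wrong phase. Let $k'$ be the first fast cell after $i$ with phase $(-1)^n$, and let $k$ be the last fast cell before $k'$. Then $i\le k\le n$, and $k'\ge k+2$ by Lemma 5.6. Build a new traversal from five parts.

1. Keep the old motion up to the center of cell $h$.
2. Use model motions from there to the center of cell $i+1$. Start with the sign of $\alpha_h$ and finish with the sign of $\alpha_i$. The gate allows this, by Lemma 5.4(d).
3. Copy the old motion between the centers of cells $i$ and $k$, shifted forward by one cell. Omit this part if $i=k$.
4. Use model motions of phase $(-1)^n$ from the center of cell $k+1$ to that of cell $k'$.
5. Keep the old motion after that.

Part 3 is feasible because the shift only exchanges the axes. This remains true if $k=n$, since the left half of cell $n+1$ is standard. Part 4 starts with the sign of $\alpha_k$ and ends with that of $\alpha_{k'}$. So the states agree up to $O(\varepsilon^2)$ at every junction.

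Now compare the times. The copied part has exactly its old duration, however long it is. The four replaced halves of fast cells change the total by $O(\varepsilon^2)$. The gate adds at most $O(\varepsilon^{3/2})$, by Lemmas 5.2(c) and 5.4(d).

The remaining replaced pieces are the whole cells strictly between $h$ and $i$ and strictly between $k$ and $k'$. None is fast, and they are replaced by the same total number of whole model cells. By Lemma 5.6, this saves at least $c_1\varepsilon^{4/3}/2$.

After applying Lemma 5.7, we have a feasible motion that is faster by at least

$$c_1\varepsilon^{4/3}/2-O(\varepsilon^{3/2})>c_1\varepsilon^{4/3}/4 .$$

This is a contradiction. □

### 5.6 Proof of the lower bound and consequences

*Proof of Theorem 5.1* Fix all the parameters above. For $\theta>0$, use the physical path

$$\big(J_x\theta^3x(u),\ J_y\theta^3y(u)\big),$$

with the other axes held at zero, and use $\theta$ as the unit of time. The physical jerk bounds become $|\dddot X|,|\dddot Y|\le1$.

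By Lemma 5.2(a), every rest-to-rest motion obeying them has physical velocity $O(\theta^2)$ and acceleration $O(\theta)$. The quantity $k_wv_w^2$ is its normal acceleration. So for $\theta$ small, depending only on the machine, all the other constraints in (1) and (2) hold automatically.

Let $L$ be the arc length up to the end of cell $M$, and put $t_0=\theta c_1\varepsilon^{4/3}/4$. Each cell has arc length at least $22J_x\theta^3$. Take

$$n=M+\big\lceil H/(22J_x\theta^3)\big\rceil$$

and the paths $\Gamma_n$ and $\Gamma_{n+1}$. They coincide through cell $n$, which gives property 1. The motion $v=1$ and Lemma 4.1 give property 2.

Two motions that coincide through cell $M$ have the same fast cells among $1,\dots,M$, with the same phases. Proposition 5.8 requires opposite phases on the two paths. This gives property 3.

Every deterministic planner with look-ahead $H$ therefore loses more than $t_0$ on one of the two paths. By averaging, every randomized planner loses at least $t_0/2$ in expectation on one of them. Dividing by the bound in property 2 completes the proof. □

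The loss is not merely an initial additive constant. Join $m$ independently chosen copies of the two paths, reflecting every second copy in the $X$-axis. At each junction the two tangents are linearly independent, so velocity and acceleration must vanish. The minimum times therefore add. Conditioning on all the other choices, the preceding proof gives an expected loss of at least $t_0/2$ in each copy. Hence the same ratio holds on arbitrarily long piecewise smooth paths.

The construction also answers the question raised in [1, Section 4.1].

**Corollary 5.9** *On every machine as in Theorem 5.1, there is a planar $C^2$ cubic spline on which no time-optimal feedrate is pointwise maximal.*

*Proof* Take a chain of $3M$ standard cells, scaled as above. By the first paragraph of the proof of Proposition 5.8, an optimal motion has a fast cell in the middle third. By Lemma 5.5(b), its speed at one end of that cell is below $1-0.02\varepsilon$.

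Now apply Lemma 4.1 at both ends of the motion $v=1$. The result is feasible, and its speed in the middle third is $1-O(e^{-cM})$ for a constant $c>0$. For small $\varepsilon$, this exceeds $1-0.02\varepsilon$. □

## 6 Conclusion

We have determined the order of the worst-case loss caused by finite look-ahead in jerk-limited velocity planning. For a fixed machine with bounded axis velocities and at least two translational axes, the best possible relative loss is $\Theta(1/H)$. Optimal replanning on half-overlapping windows attains this order. Without jerk bounds, the same scheme has an exponentially small loss.

The difference arises because a jerk-limited optimum can depend on geometry arbitrarily far ahead. This happens even though a full stop can be inserted anywhere at a bounded cost.

These are worst-case results for exact path following in continuous time. The constant in the lower bound comes from a perturbation argument and should not be read as an estimate of the loss on industrial parts. The best constant, and the rates for typical paths or under a contour tolerance, remain open.
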